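# Minimax estimation of the cross ratio function up to the boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the cross ratio function can be estimated from $n$ uncensored pairs when the tails are included in the loss. On the copula scale, the function is assumed to be at least one and to lie in a Hölder ball of order $s\ge1$. On a fixed window that excludes the tails, the minimax $L^p$ rate for $p<\infty$ is $n^{-s/(2s+2)}$. On the whole square, the rate depends on the largest value $M$ that the cross ratio may take on the two tail edges. It is unchanged for $M<1+(2s+2)/(sp)$, acquires a logarithm at this threshold, and is $n^{-(s+1/p)/(2s+1+M)}$ above it. A rank-based estimator attains these rates without knowledge of $M$. We also obtain the rate in the supremum norm, and the pointwise rates at tail points where the cross ratio exceeds one. Finally, if the cross ratio may fall below one by any fixed amount, then no estimator is uniformly consistent over a sufficiently large Hölder ball.

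**Keywords** Boundary effect · Copula · Cross ratio function · Minimax lower bound · U-statistic

## 1 Introduction

Clayton (1978) proposed to measure the association between two event times $T_1$ and $T_2$ at $(t_1,t_2)$ by

$$\theta(t_1,t_2)=\frac{\lambda(t_1\mid T_2=t_2)}{\lambda(t_1\mid T_2>t_2)},\tag{1}$$

where $\lambda$ denotes a conditional hazard rate of $T_1$. This cross ratio equals one under independence and is constant in the Clayton model. Oakes (1989) showed that it gives the odds that two independent pairs are concordant, conditionally on their componentwise minimum.

Piecewise constant and log-polynomial models for (1) were fitted by Nan et al. (2006) and Hu et al. (2011). Abrams et al. (2020) constructed a fully nonparametric estimator from the Bernstein copula and studied its limit distribution at interior points. With four derivatives of the copula, balancing the terms of their mean-squared error gives the order $n^{-2/3}$. Further Bernstein-based estimators are due to Abrams et al. (2024) and, under censoring, Sercik et al. (2026). To our knowledge, this literature contains neither a lower bound nor a risk bound that remains valid in the tails.

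Abrams et al. (2020) choose Bernstein smoothing partly for its boundary behavior, and they assess it by a mean integrated squared error (MISE) between the 1% and 99% quantiles. It is natural to ask whether some estimator improves on $n^{-2/3}$, and whether that order survives when the tails are no longer trimmed.

We answer both questions for cross ratios that are at least one. With smoothness of order two on the copula scale, $n^{-2/3}$ is optimal on a fixed trimmed window. On the whole square, the minimax MISE has order

$$n^{-2/3}\ \ (M<\tfrac52),\qquad n^{-2/3}\ln n\ \ (M=\tfrac52),\qquad n^{-5/(5+M)}\ \ (M>\tfrac52),\tag{2}$$

where $M$ bounds the limit of the cross ratio as either event time tends to its upper endpoint. The size of the unknown function thus enters the exponent. The reason is that its boundary value dictates the power at which the copula density vanishes.

The closest results concern regression with a vanishing design density. Hall et al. (1997) and Gaïffas (2005) obtained pointwise rates, and Antoniadis et al. (2014) found an elbow in the global rate. There the design and the regression function are separate parameters. Here the target determines the design, the margins are unknown, and the regression is on dependent pairs. Holzmann and Meister (2026) treat local polynomial estimation of a density ratio at boundary points, under a lower bound on the density that excludes the degeneracy met here.

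Section 2 defines the estimator and Sect. 3 bounds its error at every point of the square. The minimax rates are stated in Sect. 4 and discussed in Sect. 5. Section 6 treats tail points and negative dependence. All theorems are proved in the Appendix.

## 2 The estimator

Let $(T_{1i},T_{2i})$, $i=1,\dots,n$, be a random sample with continuous marginal survival functions $S_1,S_2$ and survival copula $C$. Then $X_i=(S_1(T_{1i}),S_2(T_{2i}))$ has distribution function $C$. Large event times correspond to the *tail edges*

$$\mathcal E=\{(u,v)\in[0,1]^2:uv=0\}.$$

Call $C$ *regular* if its partial derivatives $C^{(1)}$, $C^{(2)}$ and $c=C^{(1,2)}$ are continuous and positive on $(0,1]^2$. In that case (1) equals $\theta_C(S_1(t_1),S_2(t_2))$, where

$$\theta_C=\frac{C\,c}{C^{(1)}C^{(2)}}.\tag{3}$$

Our target is $\theta_C$.

Fix $s\ge1$ and $L>1$, and put $r=\lceil s\rceil-1$. For a function $g$ on $[0,1]^2$, let $\|g\|_s$ be the smallest common bound for its partial derivatives of orders $0,\dots,r$ and for the Hölder constants, with exponent $s-r$, of those of order $r$. Let $\mathcal C$ be the class of regular copulas such that

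- (a) $\theta_C$ extends to $[0,1]^2$ with $\|\theta_C\|_s\le L$;
- (b) $\theta_C\ge1$.

Let $\mathcal C(M)$ be the subclass for which $\theta_C\le M$ on $\mathcal E$.

For $i<j$, let $Z_{ij}=X_i\vee X_j$ be the componentwise maximum, and let $D_{ij}$ indicate that observations $i$ and $j$ are concordant. On $\{D_{ij}=1\}$ and $\{D_{ij}=0\}$, the subdensities of $Z_{ij}$ are $2cC$ and $2C^{(1)}C^{(2)}$. This gives Oakes' identity

$$E(D_{ij}\mid Z_{ij}=z)=\pi(z):=\frac{\theta_C(z)}{1+\theta_C(z)}.\tag{4}$$

We estimate $\pi$ by local polynomial regression. Ding et al. (2015) used local linear smoothing of concordance probabilities with respect to a covariate.

Let $G_n$ apply the two marginal empirical distribution functions of the $X_i$ coordinatewise. The points $\widehat X_i=G_n(X_i)$ and $\widehat Z_{ij}=G_n(Z_{ij})=\widehat X_i\vee\widehat X_j$ are functions of the ranks. Write $|\cdot|$ for the maximum norm. For $\ell\in\{1,\ln n\}$ and $z\in[0,1]^2$, define

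$$\widehat h=\min\bigl\{h\in\{1,\tfrac12,\tfrac14,\dots\}:\ h^{2s}\,\#\{i:|\widehat X_i-z|\le h\}\ge\ell\bigr\}.\tag{5}$$

This is the design-adaptive rule of Guerre (2000) and Gaïffas (2005), applied to ranks. It counts observations, although the regression uses pairs.

Let $K_0(x)=(1-|x|)_+$. Let $\psi(x)$ be the vector of bivariate monomials of degree at most $r$, starting with $1$. Let $\widehat\beta$ be the minimizer, of least Euclidean norm, of

$$\sum_{i<j}K_0\Bigl(\frac{\widehat Z_{ij}-z}{\widehat h}\Bigr)\Bigl\{D_{ij}-\beta^{\top}\psi\Bigl(\frac{\widehat Z_{ij}-z}{\widehat h}\Bigr)\Bigr\}^2.$$

Let $\widehat\pi(z)$ be the first entry of $\widehat\beta$, truncated to $[1/2,L/(1+L)]$. The estimator is

$$\widehat\theta(z)=\frac{\widehat\pi(z)}{1-\widehat\pi(z)}.\tag{6}$$

## 3 Pointwise risk of the estimator

Put $B(z,h)=\{z'\in[0,1]^2:|z'-z|\le h\}$ and $\mu(z,h)=P(X_1\in B(z,h))$. Define $h_n(z)$ as the unique solution of

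$$n\,h^{2s}\mu(z,h)=\ell.\tag{7}$$

We write $\lesssim$ and $\asymp$ for inequality and equality up to positive constants, for all sufficiently large $n$.

**Theorem 1** *There are constants $K$ and $n_0$, depending only on $s$ and $L$, such that for $n\ge n_0$, $C\in\mathcal C$, $z\in[0,1]^2$ and $\ell\le t\le(\ln n)^2$,*

$$P\Bigl(|\widehat\theta(z)-\theta_C(z)|>K\,h_n(z)^s\,(t/\ell)^{1/2}\Bigr)\le Ke^{-t}.$$

*In particular, for $\ell=1$ and $1\le p<\infty$, we have $E|\widehat\theta(z)-\theta_C(z)|^p\lesssim h_n(z)^{sp}$, uniformly in $C$ and $z$.*

The bound includes the edges and corners, where $c$ may vanish or be unbounded.

## 4 Minimax rates for the integrated risk

For a class $\mathcal F$ of copulas, $\delta\ge0$ and $1\le p<\infty$, define

$$R_{n,p}(\mathcal F,\delta)=\inf_{\widetilde\theta}\sup_{C\in\mathcal F}\Bigl(E\int_{[\delta,1]^2}|\widetilde\theta-\theta_C|^p\Bigr)^{1/p}.$$

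For $p=\infty$, use the expected supremum of the error over $[\delta,1]^2$. The infimum is over all estimators based on $X_1,\dots,X_n$, so the lower bounds hold even when the margins are known. Put

$$a_n=n^{-1/(2s+1+M)},\qquad r_n(u)=\bigl\{n\,(u\vee a_n)^{M-1}\bigr\}^{-s/(2s+2)}.$$

**Theorem 2** *Let $1\le M<L$ and $1\le p<\infty$. Uniformly in $\delta\in[0,1/4]$,*

$$R_{n,p}(\mathcal C(M),\delta)\asymp\Bigl(\int_\delta^1r_n(u)^p\,du\Bigr)^{1/p},\qquad R_{n,\infty}(\mathcal C(M),\delta)\asymp r_{n/\ln n}(\delta).$$

*In particular, with $M^*=1+(2s+2)/(sp)$,*

$$R_{n,p}(\mathcal C(M),0)\asymp\begin{cases}n^{-s/(2s+2)},&M<M^*,\\ n^{-s/(2s+2)}(\ln n)^{1/p},&M=M^*,\\ n^{-(s+1/p)/(2s+1+M)},&M>M^*,\end{cases}$$

*and $R_{n,\infty}(\mathcal C(M),0)\asymp(\ln n/n)^{s/(2s+1+M)}$.*

*The $L^p$ rates are attained by (6) with $\ell=1$. The uniform rate is attained by (6) with $\ell=\ln n$, after rounding the coordinates of $z$ up to multiples of $1/n$.*

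The slow rates are not caused by a few exceptional copulas. They persist in small neighborhoods of every smooth, strictly positively dependent copula with a large enough edge value.

**Theorem 3** *Let $C_0\in\mathcal C$ have cross ratio $\theta_0$, and assume that*

- *(i) $\theta_0\in C^\infty([0,1]^2)$ and $\|\theta_0\|_s<L$;*
- *(ii) $\theta_0>1$ on $(0,1]^2$.*

*For $\varepsilon>0$, let $\mathcal N$ consist of the $C\in\mathcal C$ that coincide with $C_0$ on some neighborhood of the boundary of the square and satisfy $\|\theta_C-\theta_0\|_s\le\varepsilon$. Then, with $M=\max_{\mathcal E}\theta_0$ and $1\le p\le\infty$,*

$$\lim_{n\to\infty}\frac{-\ln R_{n,p}(\mathcal N,0)}{\ln n}=\min\Bigl\{\frac{s}{2s+2},\ \frac{s+1/p}{2s+1+M}\Bigr\}.$$

## 5 Discussion on Theorems 2 and 3

We now relate these results to the error criterion, the estimator and the examples of Abrams et al. (2020).

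### 5.1 Mean integrated squared error

By (3), four derivatives of $C$ correspond to $s=2$. Taking $s=p=2$ and $\delta=0$ gives (2). A Clayton copula with cross ratio $M$ has Kendall's tau $(M-1)/(M+1)$, so the threshold $M=5/2$ is reached at the moderate value $\tau=3/7$.

For fixed $\delta>0$, the minimax MISE has order $n^{-2/3}$ for every $M$. Trimming can nevertheless conceal a large factor. For $M>5/2$ and $a_n\le\delta\le1/4$, the order is $n^{-2/3}\delta^{-(2M-5)/3}$.

With exponential margins, $dt_1\,dt_2$ is proportional to $du\,dv/(uv)$. Since $uv\le1$, all these lower bounds also hold for the MISE on the time scale.

### 5.2 Boundary effect

The good boundary behavior of Bernstein copula estimators does not pass to the ratio (3). Consider the unsymmetrized estimator $\widehat\theta_m$ as computed in Sects. 6 and 7 of Abrams et al. (2020), with a normal kernel and a smoothed estimate of $S_2$. Their formula for the Bernstein copula gives

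$$C_{m,n}(u,v)=vG(u)+v^2\widetilde G(u,v)$$

with polynomials $G$ and $\widetilde G$. The contribution of the observation with the largest $T_2$ ensures that $G,G'>0$ on $(0,1)$.

As $v\downarrow0$, the two quotients $C^{(1,2)}_{m,n}(u,v)/C^{(2)}_{m,n}(u',v)$ and $C^{(1)}_{m,n}(u,v)/C_{m,n}(u',v)$ both tend to $G'(u)/G(u')$. The numerator and denominator of $\widehat\theta_m$ are identically weighted sums of these quotients. Hence

$$\lim_{t_2\to\infty}\widehat\theta_m(t_1,t_2)=1$$

for every sample of size $n\ge2$ without ties, every order and every bandwidth. Under a Clayton copula with cross ratio $M$, the maximal error is therefore at least $M-1$, whereas Theorem 2 provides a uniformly consistent estimator. This does not conflict with results at fixed interior points.

### 5.3 Required conditions

For $L$ large enough, $\mathcal C$ contains any given Clayton or Frank copula with positive dependence. The Frank copula with parameter $\gamma>0$ has $\theta_C=\gamma C/(1-e^{-\gamma C})$, which equals one on $\mathcal E$. By Theorem 3, its exponent is $s/(2s+2)$ however large $\gamma$ is. So it is the value on the tail edges that matters, and not Kendall's tau.

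The Gumbel copula is not covered, because its cross ratio is unbounded. The role of condition (b) is examined in Theorem 5.

## 6 Tail points and negative dependence

The values of $\theta_C$ on $\mathcal E$ describe whether the association persists at extreme times. They can be estimated at the following rates.

**Theorem 4** *Let $1<a<L$ and $z\in\mathcal E$. Let $\mathcal F_n=\{C\in\mathcal C:|\theta_C(z)-a|\le1/\ln n\}$. Then*

$$\inf_{\widetilde\theta}\sup_{C\in\mathcal F_n}\bigl(E|\widetilde\theta-\theta_C(z)|^2\bigr)^{1/2}\asymp\begin{cases}n^{-s/(2s+1+a)},&z\ne(0,0),\\ n^{-s/(2s+1)},&z=(0,0).\end{cases}$$

*Both rates are attained by (6) with $\ell=1$.*

**Remark 1** When one time is extreme, the rate is slower than $n^{-s/(2s+2)}$. When both are extreme, it is faster and equals the rate of a one-dimensional problem. The reason is that $\theta_C(0,0)>1$ forces $[0,h]^2$ to have probability of order $h$.

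Our last result shows that (b) cannot be replaced by $\theta_C\ge1-\varepsilon$ for general $L$, even on a trimmed window.

**Theorem 5** *For every $\varepsilon\in(0,1)$ and $s\ge1$, there are $L,\delta,b>0$ with the following property. Let $\mathcal D$ be the class of regular copulas such that $\|\theta_C\|_s\le L$, $|\theta_C-1|\le\varepsilon$, and $\theta_C=1$ outside $[\delta,1-\delta]^2$. Then $R_{n,1}(\mathcal D,\delta)\ge b$ for all $n$.*

**Remark 2** The copulas in the proof have positive densities, and their cross ratios have derivatives of every order bounded independently of $n$. Weak negative dependence at early times can make a fixed later quadrant arbitrarily improbable.

## 7 Discussion

For cross ratios of smoothness two that are at least one, the order $n^{-2/3}$ associated with the Bernstein estimator cannot be improved. It can be extended to the whole square exactly when $M<5/2$, and the concordance estimator (6) is rate optimal for every $M$.

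Our results concern rates, and we have not studied constants or finite sample performance. The estimator uses $s$, and it uses $L$ for truncation. Adaptation to $s$ remains open. So does the effect of right censoring, which removes observations from the very region that determines the rate.

## Appendix: Proofs of Theorems 1–5

We write $\theta=\theta_C$, $z=(u,v)$ and $\underline z=u\wedge v$. Put

$$A_1=uC^{(1)}/C,\qquad A_2=vC^{(2)}/C,\qquad\text{so that}\qquad c=\frac{\theta A_1A_2C}{uv}=\frac{\theta A_1C^{(2)}}{u}.\tag{8}$$

Equation (3) can be written as

$$\partial_v\ln C^{(1)}=\theta\,\partial_v\ln C,\qquad\partial_u\ln C^{(2)}=\theta\,\partial_u\ln C.\tag{9}$$

By (a), $\theta$ is $L$-Lipschitz in each variable. In Lemmas 1 and 2 and in the proof of Theorem 1, constants depend only on $s$ and $L$ unless stated otherwise.

**Lemma 1** *For $C\in\mathcal C$, the following statements and their mirror images hold on $(0,1]^2$.*

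- *(i) $A_1\le1$, $C\ge uv$ and $c\le L/(u\vee v)$.*
- *(ii) $A_1\asymp1$ for $u\le v$. If $\theta(0,0)\ge a>1$, then $C(v,v)\gtrsim v$, with a constant that also depends on $a$.*
- *(iii) For $u\le v$, we have $u^{\theta(0,v)-1}\lesssim c(u,v)\lesssim u^{\theta(0,v)-1}v^{-L}$.*
- *(iv) If $|z-z'|\le128(\underline z\wedge\underline z')$, then $C(z)\asymp C(z')$ and $c(z)\asymp c(z')$.*

*Proof* Since $A_2(1,v)=1$, (9) gives

$$\ln A_2(u,v)=-\int_u^1\{\theta(t,v)-1\}\,\partial_t\ln C(t,v)\,dt\le0.$$

Likewise $A_1\le1$, that is, $\partial_t\ln C(t,v)\le1/t$. Integration gives $C\ge uv$. The bound on $c$ follows from (8) and $C\le u\wedge v$. This proves (i).

Replacing $\theta(t,v)$ by $\theta(0,v)$ changes the integral by at most $\int_u^1Lt\,t^{-1}dt\le L$. Therefore

$$A_2\asymp(C/v)^{\theta(0,v)-1},\qquad A_1\asymp(C/u)^{\theta(u,0)-1}.\tag{10}$$

Put $a_0=\theta(0,0)$ and $Y(v)=\{C(v,v)/v\}^{a_0-1}$. For $u\le v$, we have $|\theta(u,0)-a_0|\,|\ln(C/u)|\le Lu\ln(1/v)\le L$. Also, $C/u$ is nonincreasing in $u$ by (i). Hence

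$$A_1(u,v)\asymp\{C(u,v)/u\}^{a_0-1}\ge Y(v).$$

In particular, $A_1+A_2\le KY$ on the diagonal, for some $K\ge1$. Now

$$\frac{d\ln Y}{d\ln v}=(a_0-1)\{A_1(v,v)+A_2(v,v)-1\},$$

which is nonpositive wherever $Y\le1/K$. If $Y(v)<1/K$ for some $v$, then $Y$ would remain below $1/K$ on $[v,1]$, contradicting $Y(1)=1$. So $Y\ge1/K$, and both claims in (ii) follow.

For $u\le v$, (8), (10) and (ii) give $c\asymp u^{-1}(C/v)^{\theta(0,v)}$. Since $u\le C/v\le u/v$, we obtain (iii).

In (iv), we have $u\asymp u'$ and $v\asymp v'$, so $C(z)\asymp C(z')$ because $A_1,A_2\le1$. By (10), $\ln A_2$ changes between $z$ and $z'$ by at most $O(1)+L|v-v'|\ln(1/u)=O(1)$. The same holds for $\ln A_1$, and (8) completes the proof. ∎

**Lemma 2** *Let $C\in\mathcal C$, $z\in[0,1]^2$ and $0<h\le1$. Let $z^*$ be the upper right corner of $B(z,h)$. If $z'\in B(z,h)$ and $\underline z'\ge h/64$, then $\mu(z,h)\asymp h^2c(z')$ and $C(z')\asymp C(z^*)$. For $C\in\mathcal C(M)$ with $1\le M\le L$,*

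$$h^2(\underline z\vee h)^{M-1}\lesssim\mu(z,h)\lesssim\frac{h^2}{u\vee v\vee h}.\tag{11}$$

*Proof* Put $h'=h/64$ and $B^\circ=B(z,h)\cap[h',1]^2$. The sides of $B(z,h)$ have lengths between $h$ and $2h$, so $B^\circ$ has area of order $h^2$. By Lemma 1(iv), $c$ and $C$ vary by bounded factors on $B^\circ$. Thus $C(z')\asymp C(z^*)$, and $B^\circ$ has probability of order $h^2c(z')$.

It remains to bound the probability of $B(z,h)\setminus B^\circ$. If $B(z,h)$ contains a point $(t,w)$ with $t<h'\le w$, then $(h',w)\in B^\circ$. By (8) and Lemma 1(ii),

$$\int_0^{h'}c(t,w)\,dt\le C^{(2)}(h',w)\lesssim h'c(h',w)\lesssim h\,c(z').$$

Integration over $w$ gives $O(h^2c(z'))$, and the mirror region is treated in the same way. If $B(z,h)$ meets $[0,h')^2$, then $(h',h')\in B^\circ$. In that case (8) and Lemma 1(ii) give $C(h',h')\lesssim h^2c(h',h')\lesssim h^2c(z')$.

For (11), take $z'=z^*$ and use Lemma 1(i) and (iii). ∎

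To construct copulas, we use the coordinates $x=-\ln u$ and $y=-\ln v$. The next lemma is an instance of the classical Goursat problem (Courant and Hilbert 1962, Chap. V).

**Lemma 3** *Let $k>-1$ be continuous on $[0,\infty)^2$. For $T\ge1$, put $\tau(t)=(t\vee0)\wedge T$. On every rectangle $[0,x_0]\times[0,y_0]$, the problem*

$$H_{xy}=-k\,\tau(H_x)\tau(H_y),\qquad H(x,0)=x,\quad H(0,y)=y\tag{12}$$

*has a unique solution with continuous $H_x,H_y,H_{xy}$. It depends continuously on $k$, and $H_x,H_y>0$.*

*If $H_x,H_y\le T$ everywhere, then $C(u,v)=e^{-H(x,y)}$ is a regular copula with cross ratio $1+k$. This is always the case if $k\ge0$.*

*Proof* The right side of (12) is Lipschitz in $(H_x,H_y)$. The integral equations for this pair therefore define a contraction in the supremum norm with weight $e^{-K(x+y)}$, for large $K$. This gives existence, uniqueness and continuous dependence.

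Since $H_x(x,0)=1$ and $|\partial_yH_x|\le K|H_x|$, we have $H_x>0$. If $k\ge0$, then also $H_x\le1$. The same holds for $H_y$.

When the truncation is inactive, $(e^{-H})_{xy}=(1+k)H_xH_ye^{-H}>0$. Moreover $H\ge x\vee y$. So $e^{-H}$ is a survival function with unit exponential margins and cross ratio $1+k$. ∎

**Lemma 4** *Let $C\in\mathcal C$ with $\theta\in C^\infty([0,1]^2)$, and let $v_0>0$. For $F\in\{C,C^{(1)},C^{(2)},c\}$ and each multi-index $\alpha$ of order $|\alpha|\ge1$,*

$$|\partial^\alpha\ln F(u,v)|\lesssim u^{-|\alpha|}\qquad\text{on }(0,1]\times[v_0,1],$$

*with a constant depending on $C$, $v_0$ and $\alpha$.*

*Proof* In the coordinates $(x,y)$, the variable $y$ is bounded and $k=\theta-1$ has bounded derivatives of every order. By (9),

$$\ln A_1=-\int_0^ykA_2\,dy',\qquad\ln A_2=-\int_0^xkA_1\,dx'.\tag{13}$$

Call a $C^j$ function *tame of order $j$* if its derivatives of orders $1,\dots,j$ grow at most polynomially in $x$, and those taken only with respect to $x$ are bounded.

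Suppose that $\ln A_1$ and $\ln A_2$ are tame of order $j-1$, which is trivial for $j=1$. Since $A_1,A_2\le1$, the functions $\partial_y\ln A_1=-kA_2$ and $\partial_x\ln A_2=-kA_1$ are bounded and tame of order $j-1$. This controls all derivatives of order $j$ except $\partial_x^j\ln A_1$ and $\partial_y^j\ln A_2$. In particular, $\partial_x^jA_2$ is bounded and $\partial_y^jA_1$ grows at most polynomially. Differentiating under the integrals in (13) now controls the two remaining derivatives, the first integral having a bounded range.

So $\ln A_1$ and $\ln A_2$ are tame of every order. The gradient of $\ln C$ is $-(A_1,A_2)$, and by (8) each $\ln F$ is tame as well. In the original coordinates, $\partial_u^i\ln F=O(u^{-i})$ for $i\ge1$. For $j\ge1$, the derivative $\partial_u^i\partial_v^j\ln F$ is bounded by $u^{-i}$ times a polynomial in $\ln(1/u)$, which is $O(u^{-i-1})$. ∎

**Proof of Theorem 1** Write $h_0=h_n(z)$, $\mu=\mu(z,h_0)$ and

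$$\epsilon=h_0^s(t/\ell)^{1/2}=\{t/(n\mu)\}^{1/2}\ge h_0^s.$$

By (11) with $M=L$,

$$n^{-1/(2s+1)}\lesssim h_0\lesssim(\ell/n)^{1/(2s+1+L)}.$$

Hence $h_0$ and $\epsilon$ tend to zero uniformly. We intersect a bounded number of events, each with probability at least $1-Ke^{-t}$.

*Step 1: ranks.* Put $\rho=u\vee v\vee h_0$ and $b=1\wedge10\rho$. Since $\mu\le2h_0$ and $\epsilon\to0$, we have $t\le nb$ for large $n$. For each margin, apply Bernstein's inequality to the number of observations in $[0,b]$. Conditionally on that number, apply the Dvoretzky–Kiefer–Wolfowitz inequality to those observations. This shows that both coordinates of $G_n$ differ from the identity on $[0,b]$ by at most

$$K(t\rho/n)^{1/2}\lesssim h_0\epsilon,$$

where the last step uses $\rho\lesssim h_0^2/\mu$ from (11). By monotonicity, $G_n$ cannot map a coordinate larger than $b$ into $[0,9\rho]$. Consequently,

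$$|G_n(z')-z'|\lesssim h_0\epsilon\quad\text{whenever }z'\text{ or }G_n(z')\text{ lies in }B^*:=B(z,8h_0).\tag{14}$$

*Step 2: bandwidth.* Since $n\mu=t/\epsilon^2$, Bernstein's inequality puts the number of $X_i$ in $B(z,h_0)$ between $n\mu/2$ and $2n\mu$. By (14), the count in (5) is then at most $2n\mu$ for $h=h_0/2$ and at least $n\mu/2$ for $h=2h_0$. By (7) and monotonicity, $h_0/2<\widehat h<4h_0$. This interval contains at most three dyadic numbers. It suffices to treat the estimator with each such fixed bandwidth $h$.

*Step 3: the pairs at risk.* Let $z^*$ be the upper right corner of $B^*$, and put

$$\gamma=C(z^*)\ge\mu,\qquad\nu=\mu/\gamma,\qquad I=\{i:X_i\le z^*\},\qquad N=\#I.$$

By the binomial tail bound, we may assume $N\ge n\gamma/2$. Given $I$, the $X_i$ with $i\in I$ are independent and identically distributed. Their pairwise maxima have density $f=2(1+1/\theta)cC/\gamma^2$ on $\{z':z'\le z^*\}$, and (4) still holds.

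Let $B'$ be the square of side $h_0/8$ in the upper right corner of $B(z,h_0/4)$. Its points have both coordinates at least $h_0/8$. Lemma 2, used with radii $h_0$ and $8h_0$, gives

$$\int_{B^*}f\le4\mu(z,8h_0)/\gamma\lesssim\nu,\qquad f\gtrsim\nu/h_0^2\ \text{ on }B'.\tag{15}$$

With sums over the pairs $i<j$ in $I$, define

$$\Gamma=\frac1{\nu\binom N2}\sum(K_0\psi\psi^\top)\Bigl(\frac{Z_{ij}-z}h\Bigr),\qquad V=\frac1{\nu\binom N2}\sum(K_0\psi)\Bigl(\frac{Z_{ij}-z}h\Bigr)D_{ij}.$$

Let $\bar\Gamma$ and $\bar V$ be their expectations given $I$.

We use the Bernstein inequality of Hoeffding (1963, Sect. 5). A U-statistic of degree two in $N$ observations, whose kernel is bounded by one and has variance $\sigma^2$, lies within $K\{\sigma(t/N)^{1/2}+t/N\}$ of its mean with probability at least $1-2e^{-t}$. Here $\sigma^2\lesssim\nu$ by (15), and $N\nu\ge n\mu/2$. Hence

$$\Gamma=\bar\Gamma+O(\epsilon),\qquad V=\bar V+O(\epsilon).\tag{16}$$

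The same inequality shows that $O(\nu N^2)$ pairs have $Z_{ij}\in B^*$.

By (14), any pair that receives positive weight, with either $Z_{ij}$ or $\widehat Z_{ij}$, has $Z_{ij}\in B^*$ and therefore $i,j\in I$. The entries of $K_0\psi\psi^\top$ and $K_0\psi$ are Lipschitz on $\mathbb R^2$. Replacing $Z_{ij}$ by $\widehat Z_{ij}$ thus changes $O(\nu N^2)$ summands, each by $O(\epsilon)$. So (16) also holds for the rank versions $\widehat\Gamma$ and $\widehat V$, which satisfy $\widehat\Gamma\widehat\beta=\widehat V$.

*Step 4: inversion.* The set $(B'-z)/h$ is a square of side at least $1/32$ on which $K_0\ge1/2$. By compactness, the smallest eigenvalue of $\int\psi\psi^\top$ over such squares is bounded away from zero. By (15), the eigenvalues of $\bar\Gamma$ are therefore bounded away from zero and infinity.

Let $\beta$ be the coefficient vector of the Taylor polynomial of degree $r$ of $x\mapsto\pi(z+hx)$ at zero. Since $\|\pi\|_s\lesssim1$, we have $\beta=O(1)$. By (4) and (15), $\bar V=\bar\Gamma\beta+O(h^s)$. It follows that $\widehat\beta-\beta=O(\epsilon)$.

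The first entry of $\beta$ is $\pi(z)\in[1/2,L/(1+L)]$, and $x/(1-x)$ is Lipschitz on that interval. This proves the tail bound. The moment bound follows by integration over $t$, because the error never exceeds $L$ and $e^{-(\ln n)^2}\lesssim h_0^{sp}$. ∎

**Proof of Theorem 2** *Upper bounds.* By (7) and (11), $nh_n^{2s+2}(\underline z\vee h_n)^{M-1}\lesssim\ell$. Hence $h_n(z)^s\lesssim r_{n/\ell}(\underline z)$. For $p<\infty$, integrate the moment bound of Theorem 1 and use

$$\int_{[\delta,1]^2}r_n(\underline z)^p\,dz\le2\int_\delta^1r_n(u)^p\,du.$$

For $p=\infty$, take $t=3\ln n$ and apply a union bound over the $(n+1)^2$ grid points. The exceptional event and the rounding each contribute $O(1/n)$.

*Construction for the lower bounds.* We work in the generality needed for Theorem 3. Let $C_0$ satisfy (i) and (ii) of that theorem, and let $c_0$ be its density. Assume that $\theta_0(0,v)\ge M$ on an interval $J=[j2^{-i},(j+1)2^{-i}]$ with $j\ge1$. Put $w_0=2^{-i-1}$ and let $\delta\le w_0$. Constants may now depend on $C_0$, $J$, $M$ and $p$.

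For Theorem 2, take $J=[1/2,1]$ and $\theta_0=M+\lambda uv$ with $\lambda>0$ small. Lemma 3 provides the copula $C_0\in\mathcal C(M)$.

For each dyadic $w\in[\delta\vee a_n,w_0]$, let $h_w$ be the largest dyadic number not exceeding $(nw^{M-1})^{-1/(2s+2)}$. Then $h_w\le a_n\le w$ and $h_w^s\asymp r_n(w)$. If $M=1$, use only $w=w_0$.

Tile each strip $[w,2w]\times J$ by squares $Q$ with side $h=h_w$ and center $z_Q$. Fix $\varphi\in C_c^\infty((-\frac12,\frac12)^2)$ that equals $x_1x_2$ near the origin. For a small constant $\eta>0$, put

$$g_Q(z)=\eta\,c_0(z_Q)\,h^{s+2}\varphi\Bigl(\frac{z-z_Q}h\Bigr),\qquad C_\omega=C_0+\sum_Q\omega_Qg_Q,\quad\omega_Q\in\{0,1\}.$$

Consider the four quotients

$$q_0=\frac{g_Q}{C_0},\qquad q_1=\frac{g_Q^{(1)}}{C_0^{(1)}},\qquad q_2=\frac{g_Q^{(2)}}{C_0^{(2)}},\qquad q_{12}=\frac{g_Q^{(1,2)}}{c_0}.$$

By (8) and Lemma 1(i), each of $c_0/C_0$, $c_0/C_0^{(1)}$ and $c_0/C_0^{(2)}$ is $O(1/w)$ on $Q$. By Lemma 4, each of the four denominators $F$ satisfies $|\partial^\alpha(1/F)|\lesssim w^{-|\alpha|}/F(z_Q)$ on $Q$. Since $h\le w$, every quotient satisfies $|\partial^\alpha q|\lesssim\eta h^{s-|\alpha|}$ for $|\alpha|\le r+1$.

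For small $\eta$, it follows that $C_\omega$ is a regular copula with density between $c_0/2$ and $2c_0$. It equals $C_0$ near the boundary. By (3), its cross ratio is $\theta_\omega=\theta_0+\sum\omega_Qe_Q$, where

$$e_Q=\theta_0\Bigl\{\frac{(1+q_0)(1+q_{12})}{(1+q_1)(1+q_2)}-1\Bigr\},\qquad|\partial^\alpha e_Q|\lesssim\eta h^{s-|\alpha|}\quad(|\alpha|\le r+1).\tag{17}$$

The $e_Q$ have disjoint supports, so (17) gives $\|\theta_\omega-\theta_0\|_s\lesssim\eta$. On the strips used, $\theta_0-1$ is bounded away from zero. Indeed, it is positive on the compact set $[0,1]\times J$ if $M>1$, and on $[w_0,2w_0]\times J$ if $M=1$. Thus $C_\omega\in\mathcal C$ for small $\eta$, and $\theta_\omega=\theta_0$ on $\mathcal E$.

At $z_Q$ we have $q_0=q_1=q_2=0$ and $q_{12}=\eta h^s$. Together with the gradient bound in (17), this gives

$$e_Q(z_Q)\ge\eta h^s,\qquad\int_Q|e_Q|^p\gtrsim\eta^ph^{sp+2}.\tag{18}$$

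Since $u\le v$ on the strips, Lemma 1(iii) gives $c_0(z_Q)\lesssim w^{M-1}$. If $\omega$ and $\omega'$ differ only at $Q$, the chi-square divergence therefore satisfies

$$\chi^2(C_{\omega'},C_\omega)\le2\int_Q\frac{(g_Q^{(1,2)})^2}{c_0}\lesssim\eta^2w^{M-1}h^{2s+2}\le\frac{\eta^2}n.\tag{19}$$

*Lower bound for $p<\infty$.* Fix $\eta$ so small that, by (19), the two sample distributions are within total variation distance $1/2$. We use Assouad's argument (Tsybakov 2009, Chap. 2). Average the risk over $\omega$, and for each $Q$ pair the vectors that differ only at $Q$. Since $|x|^p+|x-e|^p\ge2^{1-p}|e|^p$, every estimator satisfies

$$\max_\omega E_\omega\int_{[\delta,1]^2}|\widetilde\theta-\theta_\omega|^p\ge2^{-p-1}\sum_Q\int_Q|e_Q|^p\gtrsim\sum_ww\,r_n(w)^p\gtrsim\int_\delta^1r_n(u)^p\,du.$$

The last step is immediate if $M=1$, since $r_n$ is then constant. If $M>1$, let $w_1$ be the smallest $w$ used. The step then holds because $r_n$ varies by a bounded factor on $[\delta,w_1]$, on each $[w,2w]$ and on $[w_0,1]$.

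*Lower bound for $p=\infty$.* Repeat the construction with $n/\ln n$ in place of $n$, and keep only the smallest $w$. There are at least $n^{\kappa}$ squares, for some $\kappa>0$. By (18), the cross ratios of $C_0$ and of the copulas $C_0+g_Q$ are pairwise at least $\eta h_w^s$ apart in the supremum norm.

By (19), the Kullback–Leibler divergence of each sample distribution from that under $C_0$ is $O(\eta^2\ln n)$. For small $\eta$, this is less than one tenth of the logarithm of the number of squares. The Fano-type bound of Tsybakov (2009, Theorem 2.5) then gives a risk of at least a constant times $h_w^s\asymp r_{n/\ln n}(\delta)$.

The explicit rates follow by evaluating the integral, using $r_n(0)=a_n^s$. ∎

**Proof of Theorem 3** Since $\mathcal N\subset\mathcal C(M)$, the upper bound follows from Theorem 2.

If $M>1$, take $M'\in(1,M)$, and otherwise take $M'=1$. By continuity, and after exchanging the coordinates if necessary, $\theta_0(0,v)\ge M'$ on an interval $J$ of the required form. For small $\eta$, the copulas constructed above with $M'$ in place of $M$ belong to $\mathcal N$. The lower bounds for $M'$ therefore hold over $\mathcal N$. Let $M'$ tend to $M$. ∎

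**Proof of Theorem 4** By symmetry, let $z=(0,v_0)$.

*Upper bounds.* Lemma 2 and Lemma 1(iii) give $\mu(z,h)\gtrsim h^{1+\theta(z)+Lh}\gtrsim h^{1+\theta(z)}$. On $\mathcal F_n$, this implies $h_n(z)\lesssim n^{-1/(2s+1+a)}$. If $v_0=0$, Lemma 1(ii) gives $\mu(z,h)=C(h,h)\gtrsim h$, so $h_n(z)\lesssim n^{-1/(2s+1)}$. Now apply Theorem 1.

*Two hypotheses.* Take $h=n^{-1/(2s+1+a)}$ if $v_0>0$, and $h=n^{-1/(2s+1)}$ if $v_0=0$. Put $d=\eta h^s$ and $\kappa=a-1$. Fix $\varphi\in C_c^\infty((-1,1)^2)$ with $0\le\varphi\le1=\varphi(0)$. Lemma 3 gives copulas $C_0,C_1$, with densities $c_0,c_1$, whose cross ratios are

$$\theta_0=a,\qquad\theta_1=a+d\,\varphi\{(\cdot-z)/h\}.$$

Both belong to $\mathcal F_n$ for small $\eta$ and large $n$.

Let $v_+=1\wedge(v_0+h)$ and $v_-=0\vee(v_0-h)$. By uniqueness in Lemma 3, $C_1=C_0$ where $u\ge h$ or $v\ge v_+$. Split the remaining rectangle into $\Omega_1$, where $v\ge v_-$, and $\Omega_2$, where $v<v_-$. The second part is empty if $v_0=0$. On the rectangle, define

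$$\gamma=C_0(h,v_+),\qquad\xi(u)=\ln\frac{\gamma}{C_0(u,v_+)},\qquad\zeta(v)=\ln\frac{\gamma}{C_0(h,v)},\qquad\sigma=\ln\frac{C_1}{C_0}.$$

By Lemma 1(i), $0\le\xi\le\ln(h/u)$ and $0\le\zeta\le\ln(v_+/v)$.

*Comparison of the copulas.* For any regular copula and any constant $k>0$,

$$\partial_u\partial_vC^{-k}=kC^{-k-2}C^{(1)}C^{(2)}(k+1-\theta).\tag{20}$$

Put $\Phi_k=k^{-1}\ln(e^{k\xi}+e^{k\zeta}-1)$. Integrating (20) over $[u,h]\times[v,v_+]$, with $k=\kappa$ and $k=\kappa+d$, gives

$$\Phi_{\kappa+d}\le\ln(\gamma/C_1)\le\Phi_\kappa=\ln(\gamma/C_0).$$

We have $\Phi_k=\xi$ at $\zeta=0$. Direct differentiation gives $0<\partial_\zeta\Phi_k\le1$ and $|\partial_k\partial_\zeta\Phi_k|\le\xi+\zeta$. Therefore

$$0\le\sigma\le d\,\zeta(\xi+\zeta),\qquad\ln(\gamma/C_1)\le\xi+\zeta.\tag{21}$$

On $\Omega_2$, both cross ratios equal $a$. By (20), the nonnegative function $C_0^{-\kappa}-C_1^{-\kappa}$ has zero mixed derivative there. It vanishes at $u=h$, so it depends on $u$ only. Hence $1-e^{-\kappa\sigma}=C_0^\kappa(C_0^{-\kappa}-C_1^{-\kappa})$ is nondecreasing in $v$, and

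$$\sigma(u,v)\le\sigma(u,v_-)\quad\text{on }\Omega_2.\tag{22}$$

If $v_0>0$, the Clayton formula $C_0^{(2)}=(C_0/v)^a$ also gives

$$\zeta(v_-)=\int_{v_-}^{v_+}C_0(h,t)^{a-1}t^{-a}\,dt\lesssim h^a.\tag{23}$$

*Comparison of the densities.* By (9),

$$\ln\frac{C_1^{(1)}}{C_0^{(1)}}=a\sigma-\int_v^{v_+}\{\theta_1(u,t)-a\}\,\partial_t\ln C_1(u,t)\,dt.$$

By (21), the integral lies between $0$ and $d\,\zeta(v\vee v_-)$. In the analogous formula for $C_1^{(2)}/C_0^{(2)}$, the integral lies between $0$ and $d\,\xi(u)$, and it vanishes on $\Omega_2$. Combining these facts with $c=\theta C^{(1)}C^{(2)}/C$ and (21)–(23), we obtain

$$\Bigl|\ln\frac{c_1}{c_0}\Bigr|\lesssim\begin{cases}d\,(1+\xi+\zeta)^2&\text{on }\Omega_1,\\ d\,h^a(1+\xi)&\text{on }\Omega_2.\end{cases}$$

The squared Hellinger distance is at most $\int(c_0+c_1)\ln^2(c_1/c_0)$. If $v_0=0$, uniformity of the margins bounds this by a constant times

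$$d^2\int_0^h\{1+\ln(h/u)\}^4\,du\lesssim d^2h.$$

If $v_0>0$, then on $\Omega_1$ we have $\zeta\lesssim1$, and $c_0+c_1\lesssim u^{a-1}$ by Lemma 1(iii). So $\Omega_1$ contributes $O(d^2h^{a+1})$. By uniformity of the first margin, $\Omega_2$ contributes $O(d^2h^{2a+1})$.

In both cases, the squared Hellinger distance is $O(\eta^2/n)$. For small $\eta$, the sample distributions are thus within total variation distance $1/2$. Since $\theta_1(z)-\theta_0(z)=\eta h^s$, Le Cam's two-point bound completes the proof. ∎

**Proof of Theorem 5** We use the coordinates $(x,y)$. Choose $R$ with $\varepsilon(R-1)>\ln2$. Take smooth functions $\chi$ and $\widetilde\chi$ with values in $[0,1]$ such that

- $\chi$ has compact support in $(0,R+1)^2$ and equals one on $[1,R]^2$;
- $\widetilde\chi$ is nonzero and has compact support in $(R+1,R+2)^2$.

Given $n$, choose $\Lambda>(2R+2)\vee\ln(2n)$. For $0\le\lambda\le\varepsilon$, let $H^\lambda$ solve (12) with $k=-\lambda\chi$ and $T=e^\Lambda$. Put $m(\lambda)=H^\lambda(R+1,R+1)$. The function $m$ is continuous, and $m(0)=2R+2<\Lambda$.

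We first show that the truncation is inactive whenever $m(\lambda)\le\Lambda$. On $[0,R+1]^2$, (12) gives $\partial_y\ln H_x\le H_y$, so $\ln H_x\le H\le\Lambda$. Moreover, $H_x$ is constant in $y$ for $y\ge R+1$, and it equals one for $x\ge R+1$. Thus $H_x\le T$ everywhere, and likewise $H_y\le T$.

Suppose that $m(\varepsilon)\le\Lambda$. Then $W=\exp(-\varepsilon H^\varepsilon)$ satisfies $W_{xy}=0$ on $[1,R]^2$. Since $k\le0$, we have $H_x,H_y\ge1$, and so

$$W(R,R)=W(R,1)+W(1,R)-W(1,1)\le W(1,1)\{2e^{-\varepsilon(R-1)}-1\}<0.$$

This is impossible. Hence $m(\varepsilon)>\Lambda$, and $m(\lambda)=\Lambda$ for some $\lambda\in(0,\varepsilon)$. For this $\lambda$, Lemma 3 gives a regular copula $C_0$ with cross ratio $\theta_0=1-\lambda\chi$.

Now solve (12) with $k=-\lambda\chi+\varepsilon\widetilde\chi$. By uniqueness, the solution agrees with $H^\lambda$ outside the quadrant $(R+1,\infty)^2$. Inside the quadrant $k\ge0$, so $H_x$ is nonincreasing in $y$ and $H_y$ is nonincreasing in $x$. The truncation is again inactive. We obtain a regular copula $C_1$ with cross ratio $\theta_1=\theta_0+\varepsilon\widetilde\chi$.

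The functions $\chi$ and $\widetilde\chi$ do not depend on $n$. Therefore $C_0,C_1\in\mathcal D$ for some $L$ and $\delta$ that depend only on $\varepsilon$ and $s$, and $\Delta=\int|\theta_1-\theta_0|\,du\,dv$ is a positive constant.

The two distributions agree outside the quadrant, to which both assign probability $e^{-\Lambda}$. The sample distributions are thus within total variation distance $ne^{-\Lambda}\le1/2$. The two-point bound gives $R_{n,1}(\mathcal D,\delta)\ge\Delta/4$. ∎
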